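# Linear Data Compression without a Fiducial Model: Optimal Mean Errors with M+1 Extra Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression to one linear combination per parameter preserves the Fisher matrix at a single fiducial point. We treat compressions which must serve over the whole parameter space of a nonlinear model. Suppose there are $M$ parameters and the noise is Gaussian and independent of them. For every $k$, a convex program followed by a random draw of weighting vectors gives $k+M+1$ numbers whose Fisher errors, averaged over a prior and over the draw, are no larger than those of the best possible $k$ linear combinations. The excess $M+1$ does not depend on $k$, on the size of the dataset or on the model, and it is exact for this program.

The same construction controls the whole posterior of a bounded model at any signal-to-noise ratio. With an excess $O(v+\ln[(1+I)/\delta])$, it matches on average the Shannon information of the best $k$ linear combinations to within $\delta$. Here $I$ is the information in the full data, and $v$ is a combinatorial dimension, which is $O(M)$ for polynomial models of fixed degree and $O(\ln K)$ for a library of $K$ models. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time method needs excesses of order $M$ and $\ln K$ in these two problems.

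When the noise depends on the parameters, the $M+1$ theorem persists for the information carried by the mean, although the program need not be convex. Optimising the full Fisher information over a grid is then NP-hard to approximate within any constant factor, even for one parameter.

## 1 Introduction

A survey applies one set of weighting vectors to very many objects, whose parameters are unknown and differ from object to object. One would like to know how many weighting vectors are needed, and which are best.

Building on Tegmark, Taylor & Heavens (1997), Heavens, Jimenez & Lahav (2000, hereafter HJL) answered this at one point of parameter space. For Gaussian noise independent of the parameters, $M$ linear combinations reproduce the Fisher matrix of $M$ parameters at a chosen fiducial model. Alsing & Wandelt (2018) extended this local result to other likelihoods, using nonlinear statistics. There is no guarantee away from the fiducial model. HJL warned of the case of an unknown redshift, Protopapas, Jimenez & Alcock (2005) resorted to several fiducial models, and Graff, Hobson & Lasenby (2011) found spurious peaks in the compressed likelihood.

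The global problem is a non-convex optimisation over subspaces. It is solved for linear models with Gaussian priors (Giraldi et al. 2017). For nonlinear models one can ascend the gradient of the information, which may end at a local maximum (Carson et al. 2012). One can also minimise an upper bound on the loss that involves a logarithmic Sobolev constant (Baptista, Marzouk & Zahm 2022). Neither approach compares its output with the best compression.

Here we solve the problem, for Gaussian noise independent of the parameters, up to an additive number of extra weighting vectors. We also show that the order of this number cannot be improved in polynomial time. The main step is a comparison of two ways of degrading data: adding noise to them, and keeping only a few random linear combinations. The first can be optimised by convex programming, and we prove that the second does at least as well once it is given a few extra numbers.

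Relaxation followed by rounding is a familiar plan in experimental design (e.g. Nikolov, Singh & Tantipongpipat 2019). Tantipongpipat et al. (2019) use the same convex set as we do, with an excess that grows as the square root of the number of criteria. In our setting this would grow with the number of grid points. Pakrooh et al. (2015) found the distribution of the Fisher matrix after isotropic random compression. The resemblance between an anisotropic random projection and added noise is known in approximate form (Dereziński et al. 2020; Dereziński & Rebrova 2022), with relative errors controlled by a stable rank. We need an exact inequality valid for every spectrum, and prove one in Lemma 1.

Section 2 gives the method and the main theorems, and Section 3 treats parameter-dependent noise. Section 4 works through the redshift problem, and Section 5 makes a comparison with Principal Component Analysis. The proofs of the theorems are in the appendix.

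## 2 Method

The data $x\in\mathbb R^N$ have mean $\mu(\theta)$ and positive-definite covariance $C(\theta)$, with $\theta\in\mathbb R^M$. Let $J=\partial\mu/\partial\theta$, an $N\times M$ matrix. We write $1$ for an identity matrix and $\preceq$ for the positive semidefinite order. The symbols $z,z',\gamma$ denote independent standard Gaussian vectors.

A compression to $k$ numbers is $y=Bx$, where $B$ is $k\times N$. Put

$$F_B=J^tB^t(BCB^t)^{+}BJ,\tag{1}$$

where $+$ is the pseudo-inverse. For Gaussian noise independent of $\theta$, this is the Fisher matrix of $y$. For any noise, $F_B^{-1}$ is the covariance of the best locally unbiased estimator linear in $y$.

### 2.1 Soft compression

For a matrix $T\succeq0$, consider the artificial dataset $T^{1/2}x+z'$. Directions in which $T$ is large survive almost intact, and those in which it is small are drowned. We call this a *soft compression*. Its analogue of (1), and its effective dimension, are

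$$F_T=J^tT(1+CT)^{-1}J,\qquad d_\theta(T)=\operatorname{tr}\,CT(1+CT)^{-1}.\tag{2}$$

The method has two steps.

1. Find the best soft compression of effective dimension at most $k$.
2. Draw the rows of $B$ independently from $\mathcal N(0,T)$, taking a few more than $k$ of them.

We call such a $B$ a *draw from $T$*.

If $C$ does not depend on $\theta$, we whiten the data so that $C=1$, and put $S=T(1+T)^{-1}$. Then $F_T=J^tSJ$ and $d_\theta(T)=\operatorname{tr}S$ are both linear in $S$. The first step becomes an optimisation over the convex set

$$\mathcal S_k=\{S:\ 0\preceq S\preceq1,\ \operatorname{tr}S\le k\}.$$

This set contains the projector $P$ onto the row space of any $k\times N$ matrix. If $S$ has an eigenvalue equal to one, we use $(1-\epsilon)S$ with $\epsilon$ arbitrarily small.

### 2.2 Errors over the whole parameter space

**Theorem 1.** *Let $B$ be a draw from $T$ with $n$ rows. At every $\theta$ for which $F_T(\theta)$ is invertible and $n\ge d_\theta(T)+M+1$,*

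$$\mathbb E\,F_B(\theta)^{-1}\preceq F_T(\theta)^{-1}.\tag{3}$$

The law of $B$ does not involve $\theta$, so (3) can be averaged over parameter space. Let $\pi$ be a prior on a compact set on which $J$ and $C$ are continuous and $J$ has rank $M$. Let $\Phi(V)$ be either of the following measures of error:

- a sum of the marginal variances $V_{\alpha\alpha}$ with non-negative weights;
- the log-determinant of a principal submatrix of $V$, which measures the error volume after marginalising over nuisance parameters.

Define $\mathcal E(F)=\int\Phi(F(\theta)^{-1})\,d\pi$, taking the integrand to be $+\infty$ where $F$ is singular. Let $\mathcal E_k$ be the infimum of $\mathcal E(F_B)$ over compressions to $k$ numbers. Let $\bar{\mathcal E}_k$ be the infimum of $\mathcal E(F_T)$ subject to $d_\theta(T)\le k$ for all $\theta$.

**Corollary.** *For every such model and every $k$,*

$$\mathcal E_{k+M+1}\le\bar{\mathcal E}_k\le\mathcal E_k.\tag{4}$$

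*If $C$ is independent of $\theta$, then $\bar{\mathcal E}_k$ is the value of a convex program over $\mathcal S_k$.*

*Proof.* The function $\Phi$ is concave and non-decreasing. Hence (3) and Jensen's inequality give $\mathbb E\,\mathcal E(F_B)\le\mathcal E(F_T)$ for a draw with $k+M+1$ rows, which proves the first inequality.

For the second, take $B$ with orthonormal rows and $T=\lambda B^tB$. Then $d_\theta(T)\le k$, and $F_T\succeq(1-\epsilon)F_B$ uniformly in $\theta$ for large $\lambda$.

Finally, $\Phi(F^{-1})$ is convex in $F$, and $F_T=J^tSJ$ is linear in $S$. ∎

#### 2.2.1 The excess is exact

Take $C=1$ and $\Phi=\operatorname{tr}$, and suppose that under the prior $J$ is a uniformly random orthonormal $M$-frame. For every projector $P$ of rank $n>M+1$, the quantity $\operatorname{tr}(J^tPJ)^{-1}$ is distributed as $M+\operatorname{tr}W_1^{-1}W_2$. Here $W_1,W_2$ are independent Wishart matrices with $n$ and $N-n$ degrees of freedom. Its mean is therefore

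$$M\,\frac{N-M-1}{n-M-1}.$$

The choice $S=(k/N)1$ gives $MN/k$. Thus $\mathcal E_{k+M}>\bar{\mathcal E}_k$ whenever $k\ge2$ and $N>k(M+1)$.

The strict inequality survives when the frames are replaced by a sufficiently fine finite set: truncate the integrand and use its uniform continuity. Any finite set of frames occurs as the derivatives of a smooth model at finitely many points. So $M+1$ cannot be replaced by $M$ in (4).

### 2.3 The whole posterior

The Fisher matrix says nothing about secondary peaks, and little about data of low signal-to-noise ratio. For the rest of Section 2 the noise is Gaussian and independent of $\theta$, so that $x=\mu(\theta)+z$ after whitening. We assume that the set of means is bounded. The prior is arbitrary.

Let $I(S)$ be the mutual information between $\theta$ and $S^{1/2}\mu+z$. A compression with projector $P$ retains $I(P)$, a soft compression retains $I(S)$, and the full data contain $I_*=I(1)$. The loss $I_*-I(P)$ is the mean Kullback–Leibler divergence between the full and compressed posteriors.

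We use the following known facts (Reeves, Pfister & Dytso 2018, Lemma 4). If $\Sigma$ is the posterior covariance of $\mu$ given $S^{1/2}\mu+z$, and $V(S)=\mathbb E\Sigma$, then

$$\nabla I(S)=\tfrac12V(S),\qquad\nabla^2I(S)=-\tfrac12\mathbb E[\Sigma\otimes\Sigma].\tag{5}$$

In particular, $I$ is concave. Let $I_k$ be the largest information in $k$ linear combinations, and let $\bar I_k=\max_{\mathcal S_k}I$.

The part of $M$ is now played by a Vapnik–Chervonenkis (VC) dimension. Let $v$ be the largest number of vectors $b_1,\dots,b_v$ for which the inequalities

$$b_i\cdot\big(\mu(\theta)-\mu(\theta')\big)>0$$

take all $2^v$ patterns of truth values as $\theta$ and $\theta'$ vary. It does not depend on the noise level or the prior, and it has the following bounds:

- $v\le M$ for a linear model;
- $v=O(M\ln 2p)$ if $\mu$ is a polynomial of degree $p$ (Goldberg & Jerrum 1995);
- $v\le2\log_2K$ for an arbitrary library of $K$ models.

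**Theorem 2.** *There is an absolute constant $c_1$ with the following property, under the assumptions of this subsection. Let $h\ge\max(v,1)$, and let $P$ be the projector of a draw from $T$ with at least $\operatorname{tr}S+c_1h$ rows. Then*

$$\mathbb E\,I(P)\ge I(S)-e^{-h}(1+I_*).\tag{6}$$

*Consequently, for every $k$,*

$$I_k\le\bar I_k\le I_{k+\lceil c_1h\rceil}+e^{-h}(1+I_*).\tag{7}$$

### 2.4 Computational issues

For a prior on a finite grid and a sum of variances, $\bar{\mathcal E}_k$ is a semidefinite program.

For the information, suppose we are given a library of $K$ models of whitened diameter $R$. Draw $\mu$ from the prior, simulate its soft compression, and draw $\mu'$ from the resulting posterior. By (5), $\frac14(\mu-\mu')(\mu-\mu')^t$ is an unbiased estimate of $\nabla I$. Projected stochastic gradient ascent therefore reaches $\bar I_k-\delta/2$ in expectation after $O(kR^4/\delta^2)$ steps.

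With Theorem 2, we obtain $k+O(\ln(K/\delta))$ numbers whose expected information is at least $I_k-\delta$. The time is polynomial in $N,K,R$ and $1/\delta$.

No other efficient method can have an excess of smaller order.

**Theorem 3.** *There is an absolute constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomised polynomial-time algorithm does either of the following for Gaussian noise independent of the parameters.*

*(a) Given $k$, $C$ and the matrices $J$ on a finite grid, return at most $k+cM$ weighting vectors with $\mathbb E\,\mathcal E(F_B)\le(1+c)\mathcal E_k$, where $\Phi=\operatorname{tr}$.*

*(b) Given $k$, $C$ and a library of $K$ models with $R$ polynomial in $K$, return at most $k+c\ln K$ weighting vectors with expected information at least $I_k-c\ln K$.*

## 3 The general case

Theorem 1 and inequality (4) allow any $C(\theta)$, including that of photon noise. Notice that the effective dimension is measured at one $\theta$ at a time. Directions in which there is no noise at $\theta$ cost nothing there, so different regions of parameter space can share the same weighting vectors. What is lost is convexity, because the change of variable from $T$ to $S$ now depends on $\theta$.

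There is also information in the variation of $C$, which (1) does not count. For Gaussian data with one parameter, at a point where $C=1$, the compressed Fisher information is

$$|P\mu_{,\theta}|^2+\tfrac12\|PC_{,\theta}P\|_2^2,\tag{8}$$

where $\|\cdot\|_2$ is the Frobenius norm. HJL left the optimisation of this quantity open. Its global version is intractable, even approximately.

**Theorem 4.** *Fix any $A\ge1$. Given $k$ and a one-parameter Gaussian model with parameter-dependent covariance, specified with its derivatives on a finite grid, it is NP-hard to distinguish the following cases:*

*(i) some $k$ linear combinations have Fisher information at least $1$ at every grid point;*

*(ii) every set of at most $Ak$ linear combinations has Fisher information at most $1/A$ on at least half of the grid.*

## 4 A worked example: a line at unknown redshift

In logarithmic wavelength a redshift is a translation. Take $N$ pixels with periodic boundaries, unit white noise, and a uniform prior on the $N$ shifts of a template. Then $v\le2\log_2N$. Averaging an optimal $S$ over the shifts leaves it optimal, by concavity, so $S$ may be taken diagonal in the Fourier basis. The weighting vectors are then stationary Gaussian random spectra, and only their power spectrum has to be optimised.

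For a single unresolved line, $\mu=Ae_j$, we can average over all permutations of the pixels. The constant vector carries no information. The optimal $S$ for $k<N$ is therefore $k/(N-1)$ times the projector orthogonal to it, and $\bar I_k$ is the information in the full spectrum with

$$A^2\ \longrightarrow\ \frac{k}{N-1}\,A^2.$$

By (7), up to $O(\ln N)$ numbers and an error of $1/N$, the best linear compression costs exactly as much as shortening the exposure by the compression factor.

This example also shows that an excess of order $v$ is needed in (7). Take $A^2=3N$ and $k=\lceil\ln N\rceil$. The reduced squared amplitude is at least $3\ln N$, so the highest pixel identifies the line with probability tending to one. Thus $\bar I_k=(1-o(1))\ln N$.

On the other hand, the signal variance in any unit direction is at most $3$. So $n$ linear combinations carry at most $\frac n2\ln4$, and reaching $\bar I_k$ requires $n\ge(1.44-o(1))\ln N$.

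## 5 Comparison with Principal Component Analysis

By (5), a matrix $S$ maximises $I$ on $\mathcal S_k$ exactly when it maximises $S'\mapsto\operatorname{tr}S'V(S)$ there. It therefore selects the leading eigenvectors of the signal covariance that *remains after the compressed data have been seen*, with fractional weights where eigenvalues tie. Principal Component Analysis (PCA) of the whitened models uses the prior covariance $V(0)$ instead. For a linear model, $V(S)$ is supported on the span of the derivatives, and $k=M$ recovers HJL.

Concavity also supplies a certificate for any proposed compression $P$, including those of HJL and PCA. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $V(P)$, then

$$I_k\le I(P)+\tfrac12\big[\lambda_1+\dots+\lambda_k-\operatorname{tr}PV(P)\big].$$

PCA has no guarantee like (7). In the example above take $A=10N^{3/2}$, and add one pixel carrying an independent signal $\pm5$. The line contributes $N-1$ principal components of variance $100N^2$. PCA thus needs $N$ components before it sees the extra pixel. Yet two numbers, $\sum_{j\le N}jx_j$ and that pixel, separate all the models by at least ten standard deviations.

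## 6 Discussion

For Gaussian noise independent of the parameters, a convex program determines the best linear compression of a nonlinear model up to $M+1$ numbers for mean Fisher errors. For the posterior it does so up to $O(v)$ numbers and a logarithmic accuracy term. No fiducial model is used. The compressed likelihood keeps the form used by HJL: once the whitened weighting vectors are orthonormalised, it is exactly a Gaussian with unit covariance at every $\theta$.

The results have limits. Inequality (3) is an average over the draw, so a single draw can be poor on a region of small prior mass. In practice one would make several draws and keep the best. Theorem 2 concerns the information about all parameters jointly. Its loss bounds the loss for any subset, but we do not claim optimality for a subset. Finally, our proof gives a large value for $c_1$, and we have not determined the best one.

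## Appendix

Throughout, $\|\cdot\|$ is the operator norm and $\lesssim$ hides an absolute constant. If $T$ has eigenvalues $t_j$, we write

$$d(q)=\sum_j\frac{t_jq}{1+t_jq},\qquad d=d(1)=\operatorname{tr}S,\qquad S=T(1+T)^{-1}.$$

A draw from $T$ with $n$ rows is $\Gamma T^{1/2}$, where $\Gamma$ is a standard Gaussian matrix. In an eigenbasis of $T$, we denote the columns of $\Gamma$ by $g_j\in\mathbb R^n$.

### A. Proof of Theorem 1

**Lemma 1.** *If $n\ge d+1$, the projector $P$ onto the row space of $\Gamma T^{1/2}$ satisfies $\mathbb EP\succeq S$.*

*Proof.* If $\operatorname{rank}T\le n$, then $P$ is almost surely the projector onto the range of $T$, and there is nothing to prove. Otherwise $n\ge2$, and $P$ is almost surely continuous at $T$.

We shall use only the inequality $n>d+\|S\|$, which survives small perturbations. We may therefore restrict to the range of $T$, adjoin one coordinate of small variance, and assume that the $t_j$ are positive, distinct and at least $n+2$ in number. Sign changes of the $g_j$ show that $\mathbb EP$ is diagonal.

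Fix $i\ne j$. Put $U=(g_i,g_j)$ and $H=U^t\big(\sum_{l\ne i,j}t_lg_lg_l^t\big)^{-1}U$. By the Woodbury formula, the $\{i,j\}$ block of $P$ is $\Theta^{1/2}Z^{-1}\Theta^{1/2}$, where $\Theta=\operatorname{diag}(t_i,t_j)$ and $Z=H^{-1}+\Theta$.

Rotating the pair $(g_i,g_j)$ through a uniform angle preserves the law of $\Gamma$. It turns $H^{-1}$ into

$$\begin{pmatrix}m+\rho\cos\alpha&\rho\sin\alpha\\ \rho\sin\alpha&m-\rho\cos\alpha\end{pmatrix},$$

with $m>\rho\ge0$ fixed and $\alpha$ uniform. Write $\langle\cdot\rangle$ for the average over $\alpha$, and set

$$\kappa=t_j-t_i,\qquad A_l=\sqrt{(m+t_l)^2-\rho^2},\qquad s=\tfrac12(A_i^2+A_j^2-\kappa^2).$$

Then $\det Z=s+\kappa\rho\cos\alpha$ and $s^2-\kappa^2\rho^2=A_i^2A_j^2$. Elementary integration gives

$$\Big\langle\frac1{\det Z}\Big\rangle=\frac1{A_iA_j},\qquad\Big\langle\frac{\rho\cos\alpha}{\det Z}\Big\rangle=-\kappa w,\qquad\Big\langle\frac{\rho^2\sin^2\alpha}{(\det Z)^2}\Big\rangle=w,$$

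where $w=\kappa^{-2}\big(s/(A_iA_j)-1\big)$. From the entries of $Z^{-1}$ we find

$$t_i+\kappa P_{ii}=\frac{t_iA_j^2}{\det Z},\qquad P_{jj}(1-P_{ii})-P_{ij}^2=\frac{t_j(m+\rho\cos\alpha)}{\det Z}-\frac{2t_it_j\rho^2\sin^2\alpha}{(\det Z)^2}.$$

Averaging the first relation gives

$$\langle P_{ii}\rangle=\frac{t_i(A_j-A_i)}{\kappa A_i},\qquad1-\langle P_{ii}\rangle=\frac{t_jA_i-t_iA_j}{\kappa A_i}.$$

The second averages to $t_j\big[m/(A_iA_j)-(t_i+t_j)w\big]$. Using $A_j^2-A_i^2=\kappa(2m+t_i+t_j)$, we obtain the exact identity

$$\big\langle P_{jj}(1-P_{ii})-P_{ij}^2\big\rangle=\frac{t_j(A_j-A_i)(t_jA_i-t_iA_j)}{\kappa^2A_iA_j}=f_j\big(\langle P_{ii}\rangle\big),\tag{9}$$

where

$$f_j(p)=\Big(\frac{t_i}{t_jp}+\frac1{1-p}\Big)^{-1}.$$

This function is concave on $(0,1)$, being half the harmonic mean of two positive affine functions.

Take expectations in (9) and sum over $j\ne i$. Since $P$ is a projector of rank $n$, we have $\sum_{j\ne i}P_{jj}=n-P_{ii}$ and $\sum_{j\ne i}P_{ij}^2=P_{ii}(1-P_{ii})$. With $p=\mathbb EP_{ii}\in(0,1)$, two uses of Jensen's inequality give

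$$(1-p)(n-2p)\le\mathbb E\big[(1-P_{ii})(n-2P_{ii})\big]\le\sum_{j\ne i}f_j(p).$$

Define $q$ by $p=t_iq/(1+t_iq)$. Then $f_j(p)=(1-p)\,t_jq/(1+t_jq)$, so the last inequality says that $n\le p+d(q)$. If $q<1$, the right side is below $\|S\|+d<n$. Hence $q\ge1$, which means $\mathbb EP_{ii}\ge S_{ii}$. ∎

*Proof of Theorem 1.* Both sides of (3) depend on the model only through $J$ and $C$ at the given point. We may therefore whiten, replacing $T$ by $C^{1/2}TC^{1/2}$, and take $x=J\theta+z$. Then $d=d_\theta(T)>0$.

The matrix $T^{1/2}J$ has rank $M$. After a linear change of parameters and a rotation of the data, its columns are the first $M$ coordinate vectors. Thus

$$T^{1/2}x=(\theta+\zeta_1,\ \zeta_2),\qquad\zeta=T^{1/2}z.$$

Split $\Gamma=(\Gamma_1,\Gamma_2)$ in the same way, as in the error analysis of Halko, Martinsson & Tropp (2011). Let $O$ have $n-M$ orthonormal rows, orthogonal to the columns of $\Gamma_1$. From $y=\Gamma T^{1/2}x$ we can form

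$$\Gamma_1^+y=\theta+\zeta_1+L\zeta_2,\qquad Oy=\Gamma'\zeta_2,$$

where $L=\Gamma_1^+\Gamma_2$ and $\Gamma'=O\Gamma_2$. Given $\Gamma_1$, the matrices $L$ and $\Gamma'$ are independent centred Gaussians, and $\Gamma'$ is standard.

Subtract from $\Gamma_1^+y$ the conditional mean of its noise given $Oy$. The result is an unbiased estimator, linear in $y$. With $R=\operatorname{Cov}(\zeta\mid\Gamma'\zeta_2)$, the Gauss–Markov theorem gives

$$F_B^{-1}\preceq R_{11}+LR_{21}+R_{12}L^t+LR_{22}L^t.$$

Average over $L$, and use $\mathbb E(\Gamma_1^t\Gamma_1)^{-1}=1/(n-M-1)$:

$$\mathbb EF_B^{-1}\preceq\mathbb ER_{11}+\frac{\operatorname{tr}\mathbb ER_{22}}{n-M-1}\,1.\tag{10}$$

Write $\zeta_2=Gz$ and $T'=G^tG\preceq T$. The effective dimension $d_0$ of $T'$ is at most $d$. The matrix $\Gamma'G$ is a draw from $T'$ with $n-M\ge d_0+1$ rows. If $P'$ is its projector, then $R=T^{1/2}(1-P')T^{1/2}$, so Lemma 1 gives

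$$\mathbb ER\preceq R^0:=T^{1/2}(1+T')^{-1}T^{1/2}.$$

By the Woodbury formula, $R^0_{22}=T_{22}(1+T_{22})^{-1}$, whose trace is $d_0\le n-M-1$. Likewise $R^0_{11}=T_{11}-T_{12}(1+T_{22})^{-1}T_{21}$. The right side of (10) is therefore at most

$$1+R^0_{11}=\big([(1+T)^{-1}]_{11}\big)^{-1}=F_T^{-1}.\qquad∎$$

### B. Proof of Theorem 2

We interpolate between the soft compression and the draw. We start with very many noisy random combinations and discard them one at a time, lowering the added noise variance by one at each step. Lemma 3 bounds the cost of a discard, and Lemma 4 shows that the lower noise pays for it.

Let $m$ be any linear image of $\mu(\theta)$. A *chord* is a difference of two values of $m$. Given $y=m+z$, draw $m'$ from the posterior, and let $\nu$ be the law of $a=m-m'$. The mean posterior covariance of $m$ is $\frac12\mathbb E_\nu aa^t$.

**Lemma 2.** *Let $\omega(\gamma)=\sup\gamma\cdot a/|a|$, taken over non-zero chords. There is an absolute constant $c_0$ such that*

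$$\Pr\big(\omega>c_0\sqrt h+\sqrt{2t}\big)\le e^{-t},\qquad\nu(|a|^2>u)\le2e^{-u/128}\quad\text{for }u\ge64c_0^2h.$$

*Proof.* The half-spaces $\{b:b\cdot a>0\}$ form a class of VC dimension at most $v$. Two chords at angle $\alpha$ give half-spaces whose symmetric difference has Gaussian measure $\alpha/\pi$. By Haussler (1995), such a class has at most $e(v+1)(2e/\epsilon)^v$ members whose pairwise symmetric differences have measure at least $\epsilon$. Dudley's entropy integral then gives $\mathbb E\omega\le c_0\sqrt h$. The function $\omega$ is 1-Lipschitz, so Gaussian concentration gives the first claim.

Let $\hat m$ be a point nearest to $y$ in the closure of the model. Then $|\hat m-m|^2\le2z\cdot(\hat m-m)$, so $|\hat m-m|\le2\omega(z)$. The pairs $(m,y)$ and $(m',y)$ have the same law. Hence $\nu(|a|^2>u)\le2\Pr(\omega>\sqrt u/4)$, and the second claim follows. ∎

**Lemma 3.** *Let $y=m+z$ carry information at most $I_*$. For $\Lambda\succ0$ put*

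$$\tau=\operatorname{tr}\Lambda,\qquad r=\tau/\|\Lambda\|,\qquad Q=\tfrac14\mathbb E_\nu\,a^t\Lambda a.$$

*Discard the component of $y$ along an independent, known vector $u=\Lambda^{1/2}\gamma$. There is an absolute constant $c_2\ge1$ such that, if $r\ge c_2h$, the mean loss of information is at most*

$$\Big(1+\frac{c_2h}r\Big)\frac Q\tau+\frac{c_2e^{-h}(1+I_*)}{r^2}.$$

*Proof.* **A change of measure.** Fix $\hat u=u/|u|$. Let $y_\perp$ be the retained data and $\xi=\hat u\cdot m$. Define $\nu_u$ like $\nu$, but using the posterior given $y_\perp$. The information in a scalar Gaussian channel is at most half the input variance, so

$$\text{loss}\le\tfrac12\mathbb E\operatorname{Var}(\xi\mid y_\perp)=\tfrac14\mathbb E_{\nu_u}\chi,\qquad\chi=(\hat u\cdot a)^2.\tag{11}$$

Let $\varphi$ be the standard normal density, and let $p$ be the density of $\hat u\cdot y$ given $y_\perp$. Conditionally on $y_\perp$, the pair $(m,m')$ that defines $\nu$ has a density with respect to the pair that defines $\nu_u$. This density is

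$$\int\frac{\varphi(w-\xi)\varphi(w-\xi')}{p(w)}\,dw\ \ge\ \Big(\int\sqrt{\varphi(w-\xi)\varphi(w-\xi')}\,dw\Big)^2=e^{-(\xi-\xi')^2/4},$$

by the Cauchy–Schwarz inequality. Hence

$$\nu_u\le e^{\chi/4}\,\nu.\tag{12}$$

Since $\nu$ does not depend on $u$, we can now average over $u$ with the chord held fixed.

**Short chords.** Concavity of $\lambda\mapsto\ln(1+s\lambda)$ gives $\mathbb Ee^{-s|u|^2/2}\le(1+s\|\Lambda\|)^{-r/2}$ for $s\ge0$. For $r\ge20$ it follows that

$$\mathbb E|u|^{-16}\lesssim\tau^{-8},\qquad\Pr(|u|^2<\tau/2)\le e^{-r/11}.$$

Suppose $|a|^2\le r/8$, and put $b=a^t\Lambda a/\tau\le|a|^2/r$. Multiply the identity

$$\frac1{|u|^2}=\frac1\tau-\frac{|u|^2-\tau}{\tau^2}+\frac{(|u|^2-\tau)^2}{\tau^2|u|^2}$$

by $(u\cdot a)^2$ and average. The first term gives $b$, and the second gives $-2a^t\Lambda^2a/\tau^2\le0$. The third is $\lesssim b/r$ by Hölder's inequality, because the squared $L^6$ norm of $|u|^2-\tau$ is $\lesssim\operatorname{tr}\Lambda^2\le\tau^2/r$.

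We also have $\mathbb E\chi^4\lesssim b^4$, and

$$\mathbb Ee^{\chi/2}\le\mathbb Ee^{(u\cdot a)^2/\tau}+e^{r/16-r/11}\le3.$$

Since $\chi e^{\chi/4}\le\chi+\frac14\chi^2e^{\chi/4}$, these estimates give

$$\mathbb E_u\big[\chi e^{\chi/4}\big]-b\lesssim b\,(1+|a|^2)/r.$$

Integrate against $\nu$, splitting where $|a|^2$ equals a large absolute multiple of $h$. By (12) and Lemma 2, the short chords contribute at most

$$\big(1+O(h/r)\big)Q/\tau+O(e^{-h}/r^2)$$

to the mean of (11).

**Long chords.** Consider the event that $|u|^2\ge\tau/2$ and that $(u\cdot a)^2\le\frac r4a^t\Lambda a$ for all chords. By Lemma 2 applied to $\Lambda^{1/2}m$, it fails with probability at most $2e^{-r/32}$ when $c_2$ is large. When it fails we bound the loss by $I_*$.

When it holds, $\chi\le|a|^2/2$ for every chord. If $|a|^2>r/8$, the component $a_\perp$ orthogonal to $u$ therefore satisfies $\chi\le|a_\perp|^2$ and $|a_\perp|^2>r/16$. Lemma 2, applied to the data $y_\perp$, shows that these chords contribute $O(e^{-cr})$ to (11), for an absolute $c>0$.

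Finally, $e^{-cr}+e^{-r/32}\lesssim e^{-h}/r^2$ when $r\ge c_2h$ and $c_2$ is large. ∎

**Lemma 4.** *Let $\sigma^2\ge1$, and put*

$$\Lambda=\Big(\sigma^2+\sum_jt_jg_jg_j^t\Big)^{-1},\quad\tau=\operatorname{tr}\Lambda,\quad D=\sigma^2+d'(1),\quad\Delta=n-\sigma^2-d.$$

*Suppose $0\le\Delta\le D/4$, and let $Y=\Delta-D(\tau-1)$. Then*

$$\Pr\big(\|\Lambda\|>100/D\big)\le2e^{-D/25},\qquad\mathbb Ee^{Y/100}\le40.$$

*Proof.* Put $q=\gamma^t\Lambda\gamma$, $p_j=g_j^t\Lambda\gamma$ and $\ell_j=t_jg_j^t\Lambda g_j$. Then

$$\sum_j\ell_j=n-\sigma^2\tau,\qquad\sum_jt_jp_j^2=q-\sigma^2\gamma^t\Lambda^2\gamma.$$

**The norm.** Under the rotation $\dot\gamma=g_j$, $\dot g_j=-\gamma$, we have

$$\dot q=2p_j(1+t_jq),\qquad t_j\dot p_j=\ell_j(1+t_jq)-t_jq+t_j^2p_j^2.$$

Let $\phi\ge0$ be smooth with compact support in $(0,\infty)$. The derivative of $t_jp_j\phi(q)/(1+t_jq)$ along the rotation has mean zero, which says that

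$$\mathbb E\Big[\Big(\ell_j-\frac{t_jq}{1+t_jq}\Big)\phi+2t_jp_j^2\phi'\Big]=\mathbb E\,\frac{t_j^2p_j^2\,\phi}{1+t_jq}\ge0.$$

Sum over $j$, and use the integration by parts $\mathbb E[q\phi]=\mathbb E[\tau\phi+2\gamma^t\Lambda^2\gamma\,\phi']$. This gives

$$\mathbb E\big[(n-\sigma^2q-d(q))\phi+2q\phi'\big]\ge0.$$

Since $d(2)-d(1)\ge d'(1)/2$, we have $n-\sigma^2q-d(q)\le-D/4$ for $q\ge2$. The density $f$ of $\ln q$ therefore satisfies $f'\le-Df/8$ beyond $\ln2$, in the sense of distributions. Hence $\Pr(q>4)\le2^{-D/8}$.

Now $q\ge\|\Lambda\|\gamma_1^2$, where $\gamma_1$ is a standard normal variable independent of $\Lambda$. Also $\Pr(\gamma_1^2>s)\ge\frac12e^{-s}$. Thus

$$\Pr\big(\|\Lambda\|>100/D\big)\le2e^{D/25}\,2^{-D/8}\le2e^{-D/25}.$$

**The trace.** For a smooth function $\psi(\tau)$, integration by parts in $g_j$ gives

$$\mathbb E\big[(\ell_j(1+t_j\tau)-t_j\tau)\psi\big]=-t_j^2\,\mathbb E\big[g_j^t\Lambda^2g_j\,\psi+2g_j^t\Lambda^3g_j\,\psi'\big].$$

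Take $\psi=\phi/(1+t_j\tau)$ with $\phi=e^{Y/100}$, so that $-\psi'\le(|\phi'|+\phi/\tau)/(t_j\tau)$. Sum over $j$, using $\sum_jt_jg_j^t\Lambda^3g_j\le\operatorname{tr}\Lambda^2\le\|\Lambda\|\tau$. Concavity of $d(\cdot)$ gives $Y\le n-\sigma^2\tau-d(\tau)$, and so

$$\mathbb E[Y\phi]\le\mathbb E\big[(n-\sigma^2\tau-d(\tau))\phi\big]\le\tfrac D{50}\,\mathbb E\big[\|\Lambda\|\phi\big]+2\,\mathbb E\phi.$$

We always have $\|\Lambda\|\le1$ and $\phi\le e^{D/80}$. The event $\|\Lambda\|>100/D$ therefore contributes at most $\frac D{25}e^{D/80-D/25}\le1$ to the first term on the right. Thus $\mathbb E[Y\phi]\le4\,\mathbb E\phi+1$, and

$$\mathbb E\phi\le1+\mathbb E[(5-Y)\phi]\le1+\sup_y\,(5-y)e^{y/100}<40.\qquad∎$$

*Proof of Theorem 2.* Let the draw have $n_0\ge d+c_1h$ rows. Put

$$c_3=400c_2+100,\qquad\Delta=4c_3h,\qquad\sigma_n^2=n+1-d-\Delta.$$

For $n\ge n_0$, let $H_n$ be the mean information in $\Gamma T^{1/2}x+\sigma_nz'$, where $\Gamma$ has $n$ rows and is known. Then $H_{n_0}\le\mathbb EI(P)$. Since $\Gamma^t\Gamma/\sigma_n^2\to1$, we also have $H_n\to I(S)$. It remains to bound $H_n-H_{n-1}$ for $n>n_0$.

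Take $\sigma=\sigma_{n-1}$ in Lemma 4. Then $D\ge(c_1-4c_3)h+n-n_0$, and the lemma applies when $c_1$ is large. Given $\Gamma$, the vector

$$y=\Lambda^{1/2}\big(\Gamma T^{1/2}x+\sigma z'\big)$$

has the form $m+z$. We degrade it in two ways.

*First degradation.* Discard the component of $y$ along $\Lambda^{1/2}\gamma$. This is the same as discarding the component of $\Gamma T^{1/2}x+\sigma z'$ along $\gamma$. By rotational invariance, the mean information left is $H_{n-1}$.

*Second degradation.* Raise $\sigma^2$ by one. The mean information left is $H_n$. The noise covariance of $y$ becomes $1+\Lambda$, so by (5) the loss is at least $Q/(1+\|\Lambda\|)$.

Consider the event $\mathcal G=\{\|\Lambda\|\le100/D,\ \tau\ge\frac12\}$. By Lemma 4 it fails with probability $O(e^{-D/200})$, and we then bound the first loss by $I_*$. On $\mathcal G$ we have $r\ge D/200\ge c_2h$. By Lemma 3, the first loss exceeds the second by at most $Q\beta+O\big(e^{-h}(1+I_*)/D^2\big)$, where

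$$\beta=\frac{1+c_2h/r}\tau-\frac1{1+\|\Lambda\|}\le\frac1\tau-1+\frac\Delta{4D}.$$

If $Y\le\Delta/2$, then $\tau\ge1+\Delta/(2D)$, and so $\beta\le0$. Otherwise $1/\tau-1=(Y-\Delta)/(D\tau)$ gives $\beta\le3Y/D$.

On $\mathcal G$, Lemma 2 gives $Q\lesssim h/D$. Lemma 4 gives $\mathbb E[Y;\,Y>\Delta/2]\lesssim e^{-\Delta/400}\le e^{-2h}$. Altogether,

$$H_n-H_{n-1}\lesssim\frac{e^{-h}(1+I_*)}{\big((c_1-4c_3)h+n-n_0\big)^2}.$$

For $c_1$ large, the sum over $n>n_0$ is at most $e^{-h}(1+I_*)$. This proves (6). To obtain (7), apply (6) to $(1-\epsilon)S$, with $S$ optimal in $\mathcal S_k$, and let $\epsilon\to0$. ∎

### C. Proof of Theorem 3

By Guruswami (2004), there is an $\epsilon_0>0$ for which the following cases are NP-hard to distinguish, given a list of triples from a finite set:

- **yes:** some two-colouring leaves no triple monochromatic;
- **no:** every two-colouring leaves at least a fraction $\epsilon_0$ of the triples monochromatic.

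For each triple $\{i,j,l\}$, list the four vectors $e_i,\ e_j,\ e_l,\ e_i+e_j+e_l$. Repeat one vector until the length is a prime $p$, which at most doubles it. Call the vectors $a_1,\dots,a_p$. We may assume that every point lies in a triple, so that $C_0=p^{-1}\sum a_ia_i^t$ is invertible.

In the yes case, a sign vector $b$ has $(b\cdot a_i)^2=1$ for all $i$. In the no case, every real vector $b$ satisfies

$$p^{-1}\sum_i\big|(b\cdot a_i)^2-1\big|\ge\beta:=\epsilon_0/16.\tag{13}$$

Indeed, colour the points by the signs of $b$. On a monochromatic triple, either some $b_i^2\le\frac12$, or the squared sum exceeds $\frac92$.

Let $r=\lceil\log_2p\rceil$. We can make $r$ exceed any constant by repeating the triples. The data consist of $r$ independent blocks, each with noise covariance $C_0$. Let $\omega$ be a uniformly random polynomial of degree at most two over $\mathbb F_p$, so that $\omega(1),\dots,\omega(r)$ are uniform and three-wise independent. The $j$th column of $J_\omega$ is $a_{\omega(j)}$, placed in block $j$.

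In the yes case, applying $b$ to each block gives $r$ numbers with $F_B=1$ for every $\omega$. For the no case, put $\psi(\lambda)=\min\{(\lambda-1)^2,|\lambda-1|\}$.

**Lemma 5.** *There is an absolute $\eta\in(0,1)$ with the following property in the no case. Let $B_1,\dots,B_r$ have $n\le(1+\eta)r$ rows and satisfy $\sum B_jB_j^t\preceq1$. Let $G$ be the Gram matrix of the vectors $w_j=B_jC_0^{-1/2}a_{\omega(j)}$. Then $\mathbb E\operatorname{tr}G\le n$ and $\mathbb E\operatorname{tr}\psi(G)\ge\eta r$.*

*Proof.* Put $\rho_j=\mathbb Ew_jw_j^t=B_jB_j^t$. The first claim is immediate. Suppose the second fails. We write $o(r)$ for $r$ times a quantity tending to zero with $\eta$, and $\|\cdot\|_s$ for the Schatten norms.

Since $|\lambda-1|\le\psi+\sqrt\psi$, we have $\mathbb E\|G-1\|_1=o(r)$. The numbers $\delta_j=\mathbb E\big||w_j|^2-1\big|$ therefore sum to $o(r)$. Apply (13) to the component of $w_j$ along a top eigenvector of $\rho_j$:

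$$\beta\le\delta_j+\operatorname{tr}\rho_j-\|\rho_j\|\le2\delta_j+1-\|\rho_j\|.$$

It follows that $\operatorname{tr}\rho_j^2\le\|\rho_j\|(1+\delta_j)\le1-\beta+3\delta_j$.

Replace $w_j$ by zero when $|w_j|^2>2$, an event of probability at most $\delta_j$. Mark the new quantities with tildes, and put $\tilde\rho=\sum\tilde\rho_j\preceq1$. We still have $\mathbb E\|\tilde G-1\|_1=o(r)$, so $t=\operatorname{tr}\tilde\rho=r+o(r)$. By pairwise independence,

$$\mathbb E\operatorname{tr}\tilde G^2=\sum_j\mathbb E|\tilde w_j|^4+\operatorname{tr}\tilde\rho^2-\sum_j\operatorname{tr}\tilde\rho_j^2\ \ge\ \frac{t^2}r+\frac{t^2}n-(1-\beta)r-o(r).$$

Thus $\mathbb E\|\tilde G-1\|_2^2\ge\beta r-o(r)$.

Next expand $\mathbb E\operatorname{tr}\tilde G^3$. The terms with three equal indices give at most $8r$, and those with exactly two give at most $12r$. By three-wise independence, the rest give

$$\operatorname{tr}\tilde\rho^3-3\sum_j\operatorname{tr}\tilde\rho_j^2\tilde\rho+2\sum_j\operatorname{tr}\tilde\rho_j^3\le3t\le6r.$$

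So $\mathbb E\|\tilde G-1\|_3^3\lesssim r$. The Cauchy–Schwarz inequality now gives

$$\mathbb E\|\tilde G-1\|_2^2\le\big(\mathbb E\|\tilde G-1\|_1\ \mathbb E\|\tilde G-1\|_3^3\big)^{1/2}=o(r).$$

This is a contradiction for small $\eta$. ∎

*Proof of (a).* Take $k=M=r$, with the uniform prior on the $p^3$ matrices $J_\omega$. The yes case has $\mathcal E_k\le r$.

In the no case, whiten and orthonormalise any $n\le(1+\eta/4)r$ weighting vectors. Then $F_B$ is the matrix $G$ of Lemma 5. Since $1/\lambda\ge2-\lambda+\psi(\lambda)/2$,

$$\mathcal E(F_B)\ge2r-n+\eta r/2\ge(1+\eta/4)r.$$

For small $c$, Markov's inequality shows that an algorithm as in (a) beats this bound with constant probability in the yes case. Repeating it distinguishes the two cases.

*Proof of (b).* Put $L=\eta/16$. The library has $K=p^32^r$ equally likely members $\sqrt L\,J_\omega s$, with $s\in\{\pm1\}^r$. Add one pixel of unit noise whose mean is ten times the serial number of $\omega$. Then $\ln K\le3r$, and the whitened diameter is polynomial in $K$. Take $k=r+1$.

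In the yes case, the extra pixel determines $\omega$ up to an entropy of less than one. The other $r$ numbers are independent binary Gaussian channels, and by (5) each carries at least $L/2-L^2/4$. Hence

$$I_k\ge3\ln p-1+r\,(L/2-L^2/4).$$

In the no case, $n$ numbers carry at most $3\ln p+\frac12\mathbb E\ln\det(1+LG)$, by the Gaussian upper bound conditional on $\omega$. For $\lambda\ge0$ we have

$$\ln(1+L\lambda)\le\ln(1+L)+\frac{L(\lambda-1)}{1+L}-\frac{L^2}{16}\psi(\lambda).$$

If $n\le r+L\eta r/48$, Lemma 5 therefore bounds the information by

$$3\ln p+r\Big(\frac L2-\frac{L^2}4+\frac{L^3}6+\frac{L^2\eta}{96}-\frac{L^2\eta}{32}\Big)=3\ln p+r\Big(\frac L2-\frac{L^2}4-\frac{L^2\eta}{96}\Big).$$

For large $r$, the gap between the cases is at least a constant multiple of $\ln K$.

The information is at most $\ln K$, so an algorithm as in (b) attains $I_k-2c\ln K$ with probability at least $c$. The information in its output can be estimated by sampling the posterior entropy, which lies in $[0,\ln K]$. For small $c$, repetition distinguishes the two cases. ∎

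### D. Proof of Theorem 4

A label-cover instance is a bipartite graph, regular on each side, with a map $\pi_e$ on labels for each edge $e=(u,w)$. A labelling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $w$. For each $\epsilon>0$ there is a constant alphabet size $L$ for which it is NP-hard to distinguish satisfiable instances from those in which no labelling satisfies more than a fraction $\epsilon$ of the edges (Arora et al. 1998; Raz 1998).

We may assume that both sides have $n$ vertices. To arrange this, clone the vertices of each side equally often and join all clones of adjacent vertices. This does not change the optimal fraction. Take $k=2n$ and $\epsilon=1/(512A^3)$.

The pixels are the pairs (vertex, label). There is one grid point for each edge $e=(u,w)$ and each $s\in\{\pm1\}^L$. At that point,

$$\mu_{,\theta}=0,\qquad C=1,\qquad C_{,\theta}=X+X^t,\qquad X=\sum_as_a\,e_{(u,a)}\,e_{(w,\pi_e(a))}^t.$$

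Small bump functions give a smooth one-parameter family with these values.

If the instance is satisfiable, keep the $k$ pixels of a satisfying labelling. Then (8) equals one at every grid point.

Otherwise, let $P$ have rank at most $Ak$, and write $p_{u,a}$ for its diagonal entries. The Fisher information $F$ is at most $2\|PXP\|_2^2$, so

$$\mathbb E_sF\le2\sum_ap_{u,a}\,p_{w,\pi_e(a)}.$$

Call a vertex $u$ heavy if $\sum_ap_{u,a}>8A$. There are at most $n/4$ heavy vertices, and they meet at most a quarter of the edges. Label the other vertices independently, giving $u$ the label $a$ with probability at least $p_{u,a}/(8A)$. The expected fraction of satisfied edges is at most $\epsilon$, so

$$\mathbb E\big[F;\ e\text{ has no heavy end}\big]\le128A^2\epsilon=\frac1{4A}.$$

By Markov's inequality, $F>1/A$ on at most a further quarter of the grid. ∎
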